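# On the Best Constant for Arbitrarily Slow Density Estimation and Some Related Facts

Claude

*Autonomous unpublished manuscript*

**Résumé.** Birgé a montré que, pour toute suite d'estimateurs et toute suite $c_n$ assez petite tendant vers zéro, une même densité sur $[0;1]$, bornée par 2, a un risque au moins égal à $c_n$ pour tout $n$. Nous décrivons exactement les suites qui ont cette propriété, pour le carré de la distance de Hellinger et pour les pertes $\mathbb L^q$. Pour toute famille uniformément intégrable de densités (à la puissance $q$ dans le cas $\mathbb L^q$), la meilleure borne sur les $c_n$ est donnée par un indice de recouvrement purement métrique. Pour une famille stable par mélanges dénombrables, en distance de Hellinger ou $\mathbb L^1$, le phénomène a lieu si et seulement si la famille n'est pas précompacte, et le risque minimax limite fournit un encadrement optimal de la meilleure borne.

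## I. Introduction

Let $\Theta_2$ be the set of densities on $[0;1]$ bounded by 2. Devroye [9] proved that, for any estimates $\hat f_n$ and any $c_n\to0$, some fixed density in $\Theta_2$ has risk at least $c_n$ for infinitely many $n$. Birgé [6, Theorem 5.4] replaced "infinitely many" by "all". He found a compact subset of $\Theta_2$, depending only on $\{c_n\}$, which contains for each sequence of estimates a density $f$ with

$$\mathbb E_f[\ell(\hat f_n;f)]\ge c_n\qquad\text{for all }n\ge1.\tag{1.1}$$

He needs $\sup c_n<1/26$ when the loss $\ell$ is the squared Hellinger distance $h^2$, and $\sup c_n<2/13$ when it is the power $d_q^q$ of the $\mathbb L^q$ distance. He remarks that his method could reach $1/8$ in the first case, and that this is still not the best value. Devroye [10] later gave a short proof for $d_1$ with the bound $1/32$. An analogue for classification is [11, Theorem 7.2]. The classification models with arbitrarily slow rates, in the sense of infinitely many $n$, are characterized in [7]. We know of no earlier determination of the best bound for (1.1), or of the families of densities in which (1.1) can be achieved.

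Say that a family $\Theta$ *forces* $\{c_n\}$ if for every sequence of estimates some $f\in\Theta$ satisfies (1.1). Call a sequence *null* if it is non-negative and tends to zero, and put

$$\beta(\Theta)=\sup\{t\ge0:\ \Theta\text{ forces every null sequence bounded by }t\}.$$

We prove three results.

i) The family $\Theta_2$ forces a non-negative sequence if and only if it is null and, for every $n$,

$$c_n\le1-2^{-1/2}\ \ (\ell=h^2);\qquad c_n\le1\ \ (\ell=d_q^q,\ q>1);\qquad c_n<1\ \ (\ell=d_1).$$

This is Theorem 5.3.

ii) Let $\ell=d^p$ be any of these losses and let $\Theta$ be any uniformly integrable family (assumption UI below). Then $\beta(\Theta)=\lambda(\Theta)^p$, where $\lambda(\Theta)$ is the infimum of the $t$ such that $\Theta$ can be covered by balls whose radii form a null sequence bounded by $t$. If $\Theta$ is also closed, every null sequence below this constant is forced by a compact subset. Moreover the loss itself then exceeds $c_n$ for all $n$ simultaneously, with probability as close to 1 as we wish (Theorem 4.1).

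iii) Let $\Theta$ be stable under countable mixtures, with no integrability condition, and let $\ell=h^2$ or $d_1$. Then $\beta(\Theta)>0$ if and only if $\Theta$ is not totally bounded. If $R$ denotes the limit of the minimax risk,

$$1-\sqrt{1-R}\le\beta(\Theta)\le R\ \ (\ell=h^2);\qquad R/2\le\beta(\Theta)\le R\ \ (\ell=d_1),$$

and each of these four bounds is attained (Theorem 4.3 and Proposition 4.4).

The index $\lambda$ comes from Banach space geometry. Its vanishing is the small ball property of Behrends and Kadets [4], and a version of the index itself is studied in [3]. It also measures how far Bernstein's lethargy phenomenon [5] holds inside $\Theta$. For the link between uniform consistency and total boundedness, see Yatracos [16]. Section II contains the geometry, Sects. III and IV the upper and lower bounds for $\beta$, and Sect. V the applications.

We now fix the notation. Densities are taken with respect to a probability $\mu$ whose $\sigma$-field is generated by increasing finite partitions $\mathscr P_j$, $j\ge1$, and $E_j$ is the conditional expectation given $\mathscr P_j$. On $[0;1]$ we use Lebesgue measure and the dyadic intervals of length $2^{-j}$. On $\mathbb R^m$ any $\mu$ equivalent to Lebesgue measure will do, since $h$ and $d_1$ do not depend on it. We put

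$$h^2(f;g)=\tfrac12\int(\sqrt f-\sqrt g)^2d\mu=1-\int\sqrt{fg}\,d\mu;\qquad d_q(f;g)=\|f-g\|_q .$$

The loss is $\ell=d^p$, with $(d,p)=(h,2)$ or $(d_q,q)$, $1\le q<\infty$. When $d=h$ we set $q=1$. The family $\Theta$ is non-empty and bounded in $\mathbb L^q$.

An estimate $\hat f_n$ is a measurable, possibly randomized, function of $n$ i.i.d. observations. It takes its values in the complete separable space $\mathbb D$, which is the set of all densities if $d=h$ and is $\mathbb L^q$ if $d=d_q$. Balls $\mathscr B(g,r)$ are closed and have their centers in $\mathbb D$. We often use

$$2h^2\le d_1;\qquad d_1\le3d.\tag{1.2}$$

For $A\subset\Theta$, $R_M(A,n)$ is the minimax risk on $A$ with $n$ observations, and $R(A)$ is its decreasing limit. Both are zero if $A$ is empty.

## II. Coverings and Approximation

Our two assumptions are the following.

**UI.** *$\sup_{f\in\Theta}\int_{\{f>M\}}f^q\,d\mu\to0$ as $M\to\infty$.*

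**CC.** *If $f_k\in\Theta$, $a_k\ge0$ and $\sum_{k\ge1}a_k=1$, then $\sum a_kf_k\in\Theta$.*

Uniformly bounded families satisfy UI and closed convex families satisfy CC.

For $A\subset\Theta$ define $\lambda(A)$ as in the introduction. Let $\chi(A)$ be the Hausdorff measure of non-compactness, that is, the infimum of the $t$ such that finitely many balls of radius $t$ cover $A$. Clearly $\lambda\le\chi$. Let $V_j$ be the set of $\mathscr P_j$-measurable elements of $\mathbb D$ and put $e_j(f)=d(f;V_j)$. The functions $e_j$ are 1-Lipschitz and decrease pointwise to zero on $\mathbb D$.

**Lemma 2.1.** i) *If $\lambda(A_i)\to0$, then $\lambda(\bigcup A_i)=\sup\lambda(A_i)$. In particular this holds for finite unions.*

ii) *$\chi(A)=\inf_j\sup_{f\in A}e_j(f)$.*

iii) *The following property holds for $0\le t<\lambda(A)$ and fails for $t>\lambda(A)$: for every null sequence $t_j\le t$, some $f\in A$ has $e_j(f)\ge t_j$ for all $j$.*

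*Proof.* i) Cover $A_i$ by balls whose radii form a null sequence bounded by $\lambda(A_i)+\varepsilon/i$. Among all these radii, only finitely many exceed any given positive number.

ii) One inequality holds because bounded subsets of $V_j$ are totally bounded. The other holds because $e_j\to0$ at the centers of a finite covering.

iii) By ii), $A\cap\{e_j<t_j\}$ has index $\lambda$ at most $t_j$. By i), these sets cannot cover $A$ if $t<\lambda(A)$. If $t>s>\lambda(A)$, cover $A$ by balls $\mathscr B(g_i,s_i)$ with $s_i\le s$, $s_i\to0$. Choose $j_1<j_2<\cdots$ with $e_{j_i}(g_i)<(t-s)/i$. The property fails for $t_{j_i}=s_i+(t-s)/i$, the other $t_j$ being zero. □

The next lemma is a quantitative form of a theorem of [4] on convex sets. Its proof is the usual gliding hump.

**Lemma 2.2.** *Under* CC, $\lambda(\Theta)=\chi(\Theta)$.

*Proof.* Let $0<t<s<\chi(\Theta)$ and let $t_j\le t$ be null. Write $e'_j$ for the $\mathbb L^q$ distance to the space of $\mathscr P_j$-measurable functions. It is a seminorm, and $e'_j\le3e_j$. By (1.2), $\Theta$ is not totally bounded in $\mathbb L^q$, so there is $u>0$ with $\sup_\Theta e'_j>5u$ for all $j$.

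Put $a_k=(1-a)a^{k-1}$. Take $a>0$ so small that every $f=\sum a_kf_k$ with $f_k\in\Theta$ satisfies $d(f;f_1)\le s-t$ and $\|\sum_{i>k}a_if_i\|_q\le a_ku$ for all $k$. Inductively choose $j_k>j_{k-1}$ such that

$$t_j\le a_{k+1}u\ \text{ for }j>j_k;\qquad e'_{j_k}\Big(\sum_{i<k}a_if_i\Big)\le a_ku,$$

and then $f_k\in\Theta$ with $e_{j_1}(f_1)\ge s$ if $k=1$, and $e'_{j_k}(f_k)\ge5u$ if $k\ge2$. The mixture $f$ has $e_{j_1}(f)\ge t$ and $e_{j_k}(f)\ge a_ku$ for $k\ge2$. By monotonicity $e_j(f)\ge t_j$ for all $j$. Hence $\lambda(\Theta)\ge t$. □

Without convexity we need a way of splitting a set into many distant pieces whose indices have a common positive lower bound. This is a metric counterpart of the uniform trees that Spinas [15] found in dominating subsets of $\mathbb N^{\mathbb N}$.

**Lemma 2.3.** *Let $A$ be closed and $\lambda(A)>t>0$. There are $t'\in\,]0;t/4]$ and infinitely many closed sets $A_i\subset A$, of diameter at most $t/2$, such that $\lambda(A_i)>t'$ and points of different $A_i$ are more than $t/12$ apart.*

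*Proof.* Put $u=t/12$ and $\Lambda(x,s)=\lambda(A\cap\mathscr B(x,s))$, so that $\Lambda(x,s)\le s$. Consider the sets

$$\{x\in\mathbb D:\Lambda(x,s)>t'\},\qquad s\in\{u,3u\},\ t'>0.$$

If one of them contains infinitely many points $x_i$ at mutual distances greater than $3s$, take $A_i=A\cap\mathscr B(x_i,s)$. Otherwise each of them is covered by finitely many balls of radius $3s$. We show that this is impossible.

Cover $\{\Lambda(\cdot,3u)>u/3\}$ by finitely many balls of radius $9u$, and let $W$ be the union of the concentric balls of radius $12u$. A ball $\mathscr B(x,3u)$ not contained in $W$ then has $\Lambda(x,3u)\le u/3$. For $m\ge1$ put

$$Z_m=\Big\{x\in A\setminus W:\ \frac u{m+1}<\Lambda(x,u)\le\frac um\Big\}.$$

Finitely many balls of radius $3u$ cover $Z_m$, so $\lambda(Z_m)\le u/3$. We can therefore cover $Z_m$ by balls whose radii form a null sequence bounded by $u/2$. If such a ball contains $x\in Z_m$, it lies in $\mathscr B(x,u)$. The index of its intersection with $Z_m$ is thus bounded both by its radius and by $u/m$. Lemma 2.1 i) gives $\lambda(Z_m)\le u/m$.

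By separability, $Z_\infty=\{x\in A:\Lambda(x,u)=0\}$ is covered by countably many sets of index zero, so $\lambda(Z_\infty)=0$. Since $A$ is covered by $W$, $Z_\infty$ and the $Z_m$, Lemma 2.1 i) yields $\lambda(A)\le12u=t$, a contradiction. □

We deduce a statement of the type of Frostman's lemma (see [12] for that lemma in metric spaces). Here the masses are prescribed arbitrarily and nothing is lost in the radius.

**Proposition 2.4.** *Let $\Theta$ be closed and satisfy* UI. *Let $r_n>0$ be null with $r=\sup r_n<\lambda(\Theta)$, and let $\eta_n>0$. There is a probability $\Pi$ with compact support in $\Theta$ such that*

$$\Pi[\mathscr B(g,r_n)]\le\eta_n\qquad\text{for all }g\in\mathbb D,\ n\ge1.\tag{2.1}$$

*Proof.* Fix $r<t<\lambda(\Theta)$. We first construct, on any closed $A\subset\Theta$ with $\lambda(A)>t$, a compactly supported probability satisfying (2.1) for those $n$ with $r_n\le t/24$.

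Build a tree with root $(A,t)$ by applying Lemma 2.3 at each node. Once the lemma has supplied $t'$, keep $L$ of the pairs $(A_i,t')$ as children, where $1/L\le\eta_n$ for the finitely many $n$ with $r_n>t'/24$. Share the mass of the node equally among them. The diameters decrease geometrically, so each branch determines a point of $A$, and this map is continuous on the compact space of branches. We take the image measure.

Suppose that $r_n\le t/24$ and that $\mathscr B(g,r_n)$ contains the point of a branch with labels $t=t_0>t_1>\cdots$. Let $k\ge1$ be the first index with $r_n>t_k/24$. For $i<k$ we have $2r_n\le t_i/12$, so the ball meets only one child of the node of depth $i$. Every branch whose point is in the ball therefore passes through the same node of depth $k$. This node has mass at most $\eta_n$.

It remains to treat the finitely many $n$ with $r_n>t/24$. By Lemma 2.1 the closed set $\Theta\cap\{e_j\ge t\}$ has index greater than $t$, because its complement in $\Theta$ has index at most $t$. Let $\Pi_j$ be the probability just constructed on it, and $K_j$ its support. We shall choose $j(1)<j(2)<\cdots$ so that any ball $\mathscr B(g,r)$ meets $K_{j(i)}$ for at most $C$ values of $i$, with $C$ independent of $g$. The average of $\Pi_{j(1)},\dots,\Pi_{j(L)}$ then satisfies (2.1) for $L$ large.

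For a function $v$ write $\Delta_iv=E_{j(i+1)}v-E_{j(i)}v$. By orthogonality,

$$\sum_i\|\Delta_iv\|_2^2\le\|v\|_2^2.\tag{2.2}$$

If $d=h$, put $\varepsilon=(t^2-r^2)/2$. By compactness, choose $j(i+1)$ so that $\|\sqrt f-E_{j(i+1)}\sqrt f\|_2\le\varepsilon$ on $K_{j(i)}$. Let $v=\sqrt g$ and $f\in K_{j(i)}\cap\mathscr B(g,r)$. Since $E_{j(i)}v$ is non-negative with norm at most 1, and $e_{j(i)}(f)\ge t$, we have $\langle\sqrt f,E_{j(i)}v\rangle\le1-t^2$. Therefore

$$1-r^2\le\langle\sqrt f,v\rangle\le1-t^2+\|\Delta_iv\|_2+\varepsilon .$$

Thus $\|\Delta_iv\|_2\ge\varepsilon$, and (2.2) gives $C=\varepsilon^{-2}$.

If $d=d_q$, put $\varepsilon=(t-r)/3$. Choose $M$ with $\|f-f\wedge M\|_q\le\varepsilon$ on $\Theta$, and $j(i+1)$ with $\|f-E_{j(i+1)}f\|_q\le\varepsilon$ on $K_{j(i)}$. Let $v=(g\vee0)\wedge M$. For $f\in K_{j(i)}\cap\mathscr B(g,r)$ we have $\|f-v\|_q\le r+\varepsilon$, whence

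$$\|f-E_{j(i+1)}v\|_q\le r+2\varepsilon,\qquad\text{while}\qquad\|f-E_{j(i)}v\|_q\ge t.$$

So $\|\Delta_iv\|_q\ge\varepsilon$. As $|\Delta_iv|\le M$, this gives $\|\Delta_iv\|_2^2\ge\min(\varepsilon^2,\varepsilon^qM^{2-q})$. We conclude by (2.2) and $\|v\|_2\le M$. □

## III. Upper Bounds for the Constant

Put $\tau(\Theta)=\inf\max_iR(A_i)$, the infimum being over all finite coverings of $\Theta$ by subsets $A_i$.

**Proposition 3.1.** *For any family, $\beta(\Theta)=\inf\sup_kR(A_k)$, the infimum being over the countable coverings of $\Theta$ with $R(A_k)\to0$. Consequently*

$$\beta\le\lambda^p;\qquad\beta\le\tau\le\min(R,\chi^p).\tag{3.1}$$

*Proof.* If $t>\beta(\Theta)$, some null sequence $c_n\le t$ is not forced. For suitable estimates the sets $A_n=\{f\in\Theta:\mathbb E_f[\ell(\hat f_n;f)]<c_n\}$ then cover $\Theta$, and $R(A_n)\le c_n$.

Conversely, given a covering, choose $n_1<n_2<\cdots$ and estimates $\hat f_{n_k}$ whose risk on $A_k$ is less than $c_{n_k}=R(A_k)+\varepsilon/k$. With $c_n=0$ for the other $n$, this is a null sequence that is not forced.

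For (3.1), note that a subset of a ball of radius $r$ has $R\le r^p$. □

In the rest of this section $d=h$ or $d_1$, and we compare $\tau$ with $R$ by means of two auxiliary lemmas. When $d=d_1$ we may replace any $g\in\mathbb D$ by its positive part, and then by 0 if its integral exceeds 2. This does not increase its distance to any density. We therefore suppose $g\ge0$ and $\int g\le2$, so that the loss is bounded.

**Lemma 3.2.** *$R_M(A,n)$ is the supremum of $R_M(S,n)$ over the finite subsets $S$ of $A$.*

*Proof.* Call this supremum $s$ and let $\{f_i\}$ be dense in $A$. Take estimates $T_m$ with risk at most $s+1/m$ at $f_1,\dots,f_m$. The loss is convex, so we may suppose them non-randomized and regard them as a bounded sequence in $\mathbb L^1(\mu^{n+1})$. By Komlós' theorem [14], such a sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $T$. By convexity, the upper limit of the risks of these means is at most $s$ at each $f_i$.

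For $d_1$, Fatou's lemma gives the same bound for $T$. For $h$ and almost every sample, the square roots of the means are bounded in $\mathbb L^2(\mu)$ and converge almost everywhere, hence weakly. The affinities with $f_i$ therefore converge, and so do their expectations. Adding the constant $1-\int T\,d\mu\ge0$ makes $T$ a density and can only increase these affinities.

In both cases the risk is continuous in $f$, so the bound extends to $A$. □

Put $\psi(x)=2x$ if $d=d_1$, and $\psi(x)=2x-x^2$ for $0\le x\le1$ if $d=h$. The next lemma is a form of the aggregation with factor 2 obtained for total variation by Bousquet, Kane and Moran [8]. It serves only as a tool, and we include a proof for completeness.

**Lemma 3.3.** *Given $L$ and $\varepsilon>0$, there is $m$ with the following property. For any $g_1,\dots,g_L\in\mathbb D$, some estimate $T$ based on $m$ observations satisfies, for every density $f$,*

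$$\mathbb E_f[\ell(T;f)]\le\psi\big(\min_i\ell(g_i;f)\big)+\varepsilon .$$

*Proof.* Let $G=1+\sum g_i$. Divide the space into at most $k^L$ cells on which each $g_i/G$ varies by at most $1/k$, and discard the null cells. Define $Qf=G\int_Cf/\int_CG$ on each cell $C$. Then $Q$ is a projection of norm one in $\mathbb L^1$ that preserves densities, and $\|Qg_i-g_i\|_1\le(2L+1)/k$. We claim that

$$\ell(Qf;f)\le\psi(\ell(Qg_i;f)).$$

For $d_1$ this follows from $f-Qf=(I-Q)(f-Qg_i)$. For $h$, put $p_C=\int_Cf$ and define $b_C\in[0;1]$ by $\int_C\sqrt{fG}=b_C(p_C\int_CG)^{1/2}$. The Cauchy–Schwarz inequality gives

$$\Big(\int\sqrt{f\,Qg_i}\Big)^2=\Big(\sum_Cb_C\Big(p_C\int_Cg_i\Big)^{1/2}\Big)^2\le\sum_Cp_Cb_C^2\le\sum_Cp_Cb_C=\int\sqrt{f\,Qf},$$

which is the claim.

Obtain $T$ from $Qf$ by replacing each $\int_Cf$ by the empirical frequency of $C$. Then $\mathbb E_f\|T-Qf\|_1\le(k^L/m)^{1/2}$. By (1.2) it suffices to take $k$, and then $m$, large in terms of $L$ and $\varepsilon$. □

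By rounding the $g_i$ to a countable dense set, the lemma applies to random $g_i$ independent of the $m$ observations. Take for $g_i$ nearly minimax estimates on the members of a finite covering of $\Theta$. Since $\psi$ is increasing and concave, we obtain

$$R(\Theta)\le\psi(\tau(\Theta)).\tag{3.2}$$

## IV. Lower Bounds for the Constant

We return to any of our losses and first assume UI. Put $\omega(M)=\sup_\Theta\int_{\{f>M\}}f\,d\mu$, which tends to zero, and let $\mathbb P_1$ correspond to the density 1. Let $B$ be an event depending on $n$ observations and on the randomization. Distinguishing whether $f(X_i)\le M$ for all $i$ or not, we get

$$\mathbb P_f(B)\le n\omega(M)+M^n\mathbb P_1(B),\qquad f\in\Theta.\tag{4.1}$$

For any estimate $T$ we have $e_j(T)\to0$. Given $0<\varepsilon<1$, (4.1) then shows that $\sup_\Theta\mathbb P_f[e_j(T)>\varepsilon]\le\varepsilon$ for all large $j$. For these $j$,

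$$\mathbb E_f[\ell(T;f)]\ge(1-\varepsilon)(e_j(f)-\varepsilon)_+^p,\qquad f\in\Theta.\tag{4.2}$$

**Theorem 4.1.** *Assume* UI.

i) *$\beta(\Theta)=\lambda(\Theta)^p$. If* CC *also holds, $\beta(\Theta)=\chi(\Theta)^p$.*

ii) *Let $\Theta$ be closed, $\{c_n\}$ null with $\sup c_n<\lambda(\Theta)^p$, and $\delta>0$. There is a probability $\Pi$ with compact support in $\Theta$ such that, for every sequence of estimates, the densities satisfying both* (1.1) *and*

$$\mathbb P_f[\ell(\hat f_n;f)>c_n\ \text{for all }n\ge1]\ge1-\delta\tag{4.3}$$

*form a set of $\Pi$-probability at least $1-\delta$.*

*Proof.* i) By (4.2) and Lemma 2.1 ii), $R(A)\ge\chi(A)^p\ge\lambda(A)^p$ for all $A\subset\Theta$. For a covering with $R(A_k)\to0$, Lemma 2.1 i) then gives $\lambda(\Theta)^p\le\sup R(A_k)$. Proposition 3.1 and Lemma 2.2 finish the proof.

ii) We may suppose that $c_n>0$, and that $\delta$ is so small that $r_n=(c_n/(1-\delta))^{1/p}$ satisfies $\sup r_n<\lambda(\Theta)$. Choose $M_n$ with $n\omega(M_n)\le2^{-n-1}\delta^2$, and apply Proposition 2.4 with $\eta_n=2^{-n-1}\delta^2M_n^{-n}$. By (4.1) and Fubini's theorem,

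$$\int\mathbb P_f[d(\hat f_n;f)\le r_n]\,d\Pi(f)\le n\omega(M_n)+M_n^n\,\mathbb E_1\big[\Pi[\mathscr B(\hat f_n,r_n)]\big]\le2^{-n}\delta^2 .$$

Sum over $n$ and use Markov's inequality. Outside a set of $\Pi$-probability at most $\delta$, we have $\mathbb P_f[d(\hat f_n;f)>r_n\text{ for all }n]\ge1-\delta$. This implies (1.1) and (4.3). □

Without UI, inequality (4.1) is of no use, and we replace it by the following lemma. Write $R_1(\Theta)$ for the value of $R(\Theta)$ when the loss is $d_1$.

**Lemma 4.2.** *Let $0<s<R_1(\Theta)/2$. For every $n$ and $\gamma>0$ there is a finitely supported probability $\pi$ on $\Theta$ such that every $\mathbb L^1$-valued estimate $T$ based on $n$ observations satisfies*

$$\int\mathbb P_f[d_1(T;f)\le s]\,d\pi(f)\le\gamma .$$

*Proof.* Suppose that this fails for some $n$ and $\gamma$, and let $S\subset\Theta$ be finite. The vectors $(\mathbb P_f[d_1(T;f)\le s])_{f\in S}$ form a convex set, thanks to randomization. If this set missed $]\gamma/2;\infty[^S$, a separating hyperplane would provide a suitable $\pi$. So some $T$ is within $s$ of $f$ with probability greater than $\gamma/2$, for every $f\in S$.

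Apply $T$ to $L$ independent samples, and apply Lemma 3.3 to the $L$ results together with the function 0. For the loss $d_1$ this gives

$$R_M(S,nL+m)\le2s+2(1-\gamma/2)^L+\varepsilon,$$

where $m$ does not depend on $S$. By Lemma 3.2 the same bound holds for $\Theta$. Hence $R_1(\Theta)\le2s$, a contradiction. □

**Theorem 4.3.** *Assume* CC *and let $\ell=h^2$ or $d_1$. Then*

$$\psi^{-1}(R(\Theta))\le\beta(\Theta)=\tau(\Theta)\le R(\Theta).\tag{4.4}$$

*Every null sequence with $\sup c_n<\beta(\Theta)$ is forced by a compact subset of $\Theta$. Moreover $\beta(\Theta)>0$ if and only if $\Theta$ is not totally bounded.*

*Proof.* Let $\{c_n\}$ be null with $0<c_n\le t<t+\varepsilon<\tau(\Theta)$. We construct a compact subset forcing it. Together with (3.1) and (3.2), this proves the first two assertions.

We have $R_1(\Theta)>0$. For $\ell=h^2$ this follows from $R(\Theta)>0$ and (1.2), since turning an estimate into a density by normalizing its positive part at most doubles its $d_1$ error. Fix $s$ as in Lemma 4.2.

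We use mixtures $f=\sum a_kf_k$ with fixed weights $a_k>0$. Take $a_1$ so close to 1 that all these mixtures satisfy

$$|\ell(g;f)-\ell(g;f_1)|\le\varepsilon\qquad\text{for all }g\in\mathbb D.\tag{4.5}$$

When the $f_i$, $i\ne k$, are known, a sample from $f$ can be simulated from a sample of the same size from $f_k$.

Put $r_n=(2c_n)^{1/p}$ and choose $N\ge1$ with $3r_n\le a_2s$ for $n>N$. For $n>N$ let $k(n)\ge2$ be the largest $k$ with $3r_n\le a_ks$. Each value of $k$ is taken only finitely often.

There is a finite $S\subset\Theta$ that cannot be covered by $N$ sets with $R_M(\cdot,N)\le t+\varepsilon$. Otherwise the compactness of $\{1,\dots,N\}^\Theta$ would give a partition of $\Theta$ into $N$ sets all of whose finite subsets satisfy this bound. Lemma 3.2 would then imply $\tau(\Theta)\le t+\varepsilon$.

For $k\ge2$ let $n_k$ be the largest $n$ with $k(n)=k$, or 1 if there is none. Let $\pi_k$ be given by Lemma 4.2 for $n_k$ observations and $\gamma=2^{-n_k-1}/\operatorname{Card}S$. The mixtures with $f_1\in S$ and $f_k$ in the support of $\pi_k$ form a compact subset of $\Theta$, being a continuous image of a product of finite sets.

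Now let the estimates be given. Fix $f_1\in S$ and draw the $f_k$, $k\ge2$, independently from the $\pi_k$. For $n>N$ and $k=k(n)$, condition on all $f_i$ with $i\ne k$. By simulation,

$$T=a_k^{-1}\Big(\hat f_n-\sum_{i\ne k}a_if_i\Big)$$

is an estimate of $f_k$, and $d(\hat f_n;f)\le r_n$ implies $d_1(T;f_k)\le s$. The mean of $\mathbb P_f[d(\hat f_n;f)\le r_n]$ is therefore at most $2^{-n-1}/\operatorname{Card}S$. Summing over $n>N$ and $f_1\in S$, we find one sequence $f_2,f_3,\dots$ for which all these probabilities are at most $1/2$. With this sequence fixed, the risk is at least $r_n^p/2=c_n$ for all $n>N$, whatever $f_1\in S$.

For $n\le N$ let $S_n$ be the set of $f_1\in S$ for which $\mathbb E_f[\ell(\hat f_n;f)]<t$. Simulation and (4.5) show that $R_M(S_n,N)\le t+\varepsilon$. So some $f_1\in S$ lies in no $S_n$, and the corresponding $f$ satisfies (1.1).

We turn to the last assertion. If $\Theta$ is totally bounded, $\beta=0$ by (3.1). If it is not and UI holds, $\beta=\chi^p>0$ by Theorem 4.1.

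Suppose finally that UI fails. By the theorem of Kadec and Pełczyński ([13]; see [1, Sect. 5.2]), a bounded subset of $\mathbb L^1$ that is not uniformly integrable contains a sequence $\{f_i\}$ with $\|\sum z_if_i\|_1\ge b\sum|z_i|$, for some $b>0$ and all finite sequences $z$. We apply Assouad's argument [2] to

$$F_\xi=(2n)^{-1}\sum_{i=1}^{2n}f_{2i-\xi_i},\qquad\xi\text{ uniform on }\{0;1\}^{2n}.$$

Changing one $\xi_i$ changes the law of the sample by at most $1/2$ in total variation, so any guess of $\xi_i$ is wrong with probability at least $1/4$. If $F_{\hat\xi}$ is a closest point to an estimate $T$, then

$$d_1(T;F_\xi)\ge\tfrac12d_1(F_{\hat\xi};F_\xi)\ge\frac b{2n}\operatorname{Card}\{i:\hat\xi_i\ne\xi_i\}.$$

Hence $R_1(\Theta)\ge b/4$. By (1.2), $R(\Theta)>0$ for both losses, and (4.4) gives $\beta(\Theta)>0$. □

The upper bound in (4.4) is attained by $\Theta_2$, as Sect. V will show. The lower bound is attained too.

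**Proposition 4.4.** *For each rational $\theta\in[1/2;1[$ there is a closed convex family on $[0;1]$ such that $\beta=1-\sqrt\theta$ and $R=1-\theta$ for the loss $h^2$, while $\beta=1-\theta$ and $R=2(1-\theta)$ for the loss $d_1$.*

*Proof.* Write $\theta=l/k$ and cut $[0;1]$ into $k$ equal intervals. Consider the functions $b$ that are constant on these intervals, with $0\le b\le1$ and $\int b=\theta$. They form a compact convex set. Let $\Theta$ consist of the densities $f$ with $f\ge b$ for some such $b$. Then $h^2(f;b/\theta)\le1-\sqrt\theta$ and $d_1(f;b)=1-\theta$. Since $\beta\le\chi^p$, $\beta$ is at most the stated value. By (4.4) it only remains to bound $R$ from below.

Choose $l$ of the intervals at random and put $F=1$ on them. Cut $[0;1]$ into $kK$ equal pieces, $K\ge2$. Independently in each piece outside the chosen intervals, put $F=K$ on a random one of its $K$ equal parts and $F=0$ on the rest. Let $X_1,\dots,X_n$ be a sample from $F$, and let $Y$ be uniform and independent of everything else.

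Every piece has mass $1/(kK)$, whatever $F$. Hence the event $B$ that $X_1,\dots,X_n,Y$ fall in distinct pieces satisfies $\mathbb E[F(Y)1_{B^c}]=\mathbb P(B^c)\le n^2/K$. Given the chosen intervals, values of $F$ in distinct pieces are independent with mean 1. So, conditionally on $B$, $F(Y)$ is independent of $(X_1,\dots,X_n,Y)$. It equals 1 with probability $\theta$, equals $K$ with probability $(1-\theta)/K$, and is 0 otherwise. In particular 1 is a median. For any estimate $T$, density-valued in the second line, we get

$$\mathbb E|T(Y)-F(Y)|\ge2(1-\theta)(1-1/K)\,\mathbb P(B),$$

$$\mathbb E\sqrt{T(Y)F(Y)}\le\theta+K^{-1/2}+\mathbb P(B^c)^{1/2},$$

where the Cauchy–Schwarz inequality was used on $B^c$. Let $K\to\infty$. □

## V. Some Bad Problems and Their Constants

We begin with families in which the mass can escape. For them the constant is the largest possible value of the loss.

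**Proposition 5.1.** *If* CC *holds and $\Theta$ contains a sequence tending to zero in $\mu$-measure, then $\beta(\Theta)=1$ for the loss $h^2$.*

*Proof.* By (4.4) it suffices to show that $R_M(\Theta,n)=1$ for each $n$. The given densities $f_i$ concentrate on sets whose $\mu$-measure tends to zero. Passing to a subsequence, we find disjoint sets $B_i$ with $\int_{B_i}f_i\ge1-\varepsilon$. Replacing each $f_i$ by its normalized restriction to $B_i$ changes the risk at any mixture by at most $n\varepsilon+2\sqrt\varepsilon$. We may thus suppose the supports disjoint.

Label $K^2$ of these densities $f_{k,i}$, $1\le k,i\le K$. Let $F=K^{-1}\sum_kf_{k,\xi_k}$, with independent uniform $\xi_k$. Given the sample, at most $n$ of the $\xi_k$ are known and the others remain uniform. Hence $\|\mathbb E[\sqrt F\mid X_1,\dots,X_n]\|_2^2\le(n+1)/K$. The Bayes risk is at least $1-((n+1)/K)^{1/2}$, and $K$ is arbitrary. □

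For instance, every null sequence with all $c_n<1$ is forced in $h^2$ by the location mixtures of any fixed density on $\mathbb R^m$, such as the standard Gaussian. It is also forced by the non-increasing densities on $[0;\infty[$ bounded by 1.

We now come to $\Theta_2$. Write $\ell(v;f)=\int\varphi(v,f)\,d\mu$, with $\varphi(x,y)=\frac12(\sqrt x-\sqrt y)^2$ or $|x-y|^q$. Put $\kappa=1-2^{-1/2}$ if $d=h$ and $\kappa=1$ if $d=d_q$. Then

$$\tfrac12\int[\varphi(v,0)+\varphi(v,2)]\,d\mu\ge\kappa\qquad\text{for }v\in\mathbb D,\tag{5.1}$$

and, unless $d=d_1$, equality holds only for $v=1$. For $d_q$ this is convexity. For $h$ the left side equals $1-2^{-1/2}\int\sqrt v$.

We use oscillating densities of the kind considered in [6]. Let $w$ have period 1, with $w=1$ on $[0;\frac12[$ and $w=-1$ on $[\frac12;1[$. Fix $0\le\varepsilon\le1/4$, a function $g$ of period 1 and numbers $b_k\in\,]0;1]$ such that

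$$|g|\le1;\qquad\int_0^1g=0;\qquad\int_0^1|g-w|\le\varepsilon;\qquad\sum_{k\ge1}2^{-k}(1-b_k)\le\varepsilon .$$

Put $I_k=[1-2^{1-k};1-2^{-k}[$. For an integer $J\ge1$, let $\Gamma_J\subset\Theta_2$ be the set of all functions

$$f_m(x)=1+b_kg(2^{m_k}x)\quad\text{for }x\in I_k;\qquad f_m(1)=1,$$

where the $m_k\ge\max(J,k)$ are integers.

**Lemma 5.2.** *$\Gamma_J$ is closed and $\lambda(\Gamma_J)\ge\kappa^{1/p}-2\varepsilon^{1/p}$.*

*Proof.* If $m_k\ne m'_k$, then $\int_{I_k}|f_m-f_{m'}|\ge b_k2^{-k}(1-2\varepsilon)$. Along a convergent sequence each $m_k$ is therefore eventually constant, and $\Gamma_J$ is closed.

For $j\le m_k$ and $v\in V_j$,

$$3d(f_m;v)\ge\int_{I_k}(f_m-v)(x)\,w(2^{m_k}x)\,dx\ge\tfrac34b_k2^{-k},$$

so that $e_j(f_m)\ge b_k2^{-k-2}$.

Let $f_m^*$ be obtained from $f_m$ by taking $g=w$ and $b_k=1$. Then $d_1(f_m;f_m^*)\le2\varepsilon$, whence $d(f_m;f_m^*)\le2\varepsilon^{1/p}$. If $j\le\min_km_k$, then $f_m^*$ takes each of the values 0 and 2 on half of every cell of $\mathscr P_j$. By (5.1), $e_j(f_m)\ge\kappa^{1/p}-2\varepsilon^{1/p}$ for these $j$.

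Given a null sequence $t_j$ bounded by this last number, choose increasing $m_k$ such that $t_j\le b_{k+1}2^{-k-3}$ for $j>m_k$. Then $e_j(f_m)\ge t_j$ for all $j$, and Lemma 2.1 iii) applies. □

We can now give the exact form of Birgé's theorem.

**Theorem 5.3.** *The densities on $[0;1]$ bounded by 2 force a non-negative sequence $\{c_n\}$ if and only if $c_n\to0$ and, for every $n$,*

$$\text{i) }c_n\le1-2^{-1/2}\ \text{ if }\ell=h^2;\qquad\text{ii) }c_n\le1\ \text{ if }\ell=d_q^q,\ q>1;\qquad\text{iii) }c_n<1\ \text{ if }\ell=d_1 .$$

*If $c_n\to0$ and all these inequalities are strict, the conclusion of Theorem* 4.1 ii) *holds with $\Pi$ supported by a compact set of densities that are bounded by 2, continuous on $[0;1]$ and $\mathscr C^\infty$ on $[0;1[$.*

*Proof.* We start with necessity. The histogram on $\mathscr P_{j(n)}$, with $j(n)\to\infty$ slowly enough, has risk tending to zero at every $f\in\Theta_2$. So a forced sequence is null. The constant estimate 1 has loss at most $\kappa$, because $|f-1|\le1$ and $\sqrt f\ge f/\sqrt2$. So $c_n\le\kappa$, and also $R(\Theta_2)\le\kappa$.

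For $d_1$, let $w_1,w_2,\dots$ be the non-constant Walsh functions. Estimate $f$ by the density $1+v$, where

$$v(y)=\sum_{k\ge1}2^{-k-1}w_k(X_1)w_k(y).$$

If $f=1$ the loss is at most $1/2$. Otherwise put $u=f-1$. Since $|u-v|\le1-uv$ whenever $|u|,|v|\le1$, the risk is at most $1-\sum2^{-k-1}\langle u,w_k\rangle^2<1$. So $c_n<1$ is necessary.

We turn to sufficiency. If all $c_n<\kappa$, then $\sup c_n<\kappa$. Take $\varepsilon>0$ small, $g$ of class $\mathscr C^\infty$ and vanishing near the integers, and $b_k\to0$. The members of $\Gamma_1$ then have the stated regularity, and Lemma 5.2 and Theorem 4.1 give the result.

There remains the case where $d\ne d_1$ and the finite set $\mathscr N=\{n:c_n=\kappa\}$ is non-empty. Take $\varepsilon=0$, $g=w$ and $b_k=1$, and fix the estimates. For every $J$, Theorem 4.1 provides $f\in\Gamma_J$ whose risk is at least $c_n$ for all $n\notin\mathscr N$. It is enough to show that, for $J$ large and $n\in\mathscr N$, the risk of $\hat f_n$ is at least $\kappa$ on the whole of $\Gamma_J$.

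If $\hat f_n=1$ almost surely under $\mathbb P_1$, the same is true under each $\mathbb P_f$, and the risk equals $\kappa$ on $\Gamma_J$. Otherwise, for $a=0,2$, let $H_a(x_1,\dots,x_n,y)$ be the mean of $\varphi(\hat f_n(y),a)$ over the randomization. The equality case of (5.1) gives

$$\tfrac12\int(H_0+H_2)\,d\mu^{n+1}>\kappa .$$

Truncate $H_0$ and $H_2$ at a level so high that this remains true. Since $f\in\Gamma_J$ takes only the values 0 and 2 on $[0;1[$, its risk is at least

$$\int\prod_{i=1}^nf(x_i)\Big[\Big(1-\frac{f(y)}2\Big)H_0+\frac{f(y)}2H_2\Big]d\mu^{n+1}.$$

The coefficients of $H_0$ and $H_2$ are bounded by $2^n$ and have mean $1/2$ on each dyadic cube of side $2^{-J}$. Let $H_a^J$ be obtained by averaging $H_a$ over these cubes. The risk is then at least

$$\tfrac12\int(H_0+H_2)\,d\mu^{n+1}-2^n\sum_{a=0,2}\|H_a-H_a^J\|_1 .$$

This does not depend on $f$ and exceeds $\kappa$ for $J$ large. □

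*Remarks.* 1) The densities constructed in [6] are likewise smooth only away from the point 1. Smoothness on the closed interval cannot be required, since histograms converge at a polynomial rate at every Lipschitz density. The statement of [6] for the normalized loss follows, with our constant, from $\|f\|_q^q\le2^{q-1}$.

2) Slow convergence for infinitely many $n$ does not in general imply slow convergence for all $n$. Take $\ell=d_1$ and the subfamily of $\Theta_2$ formed by

$$f(x)=1+\sum_{k\ge1}2^{-m_{k-1}-1}w(2^{m_k}x),\qquad0=m_0<m_1<\cdots .$$

Each member has $e_j(f)\le2^{1-j}$ whenever $j=m_k+1$. Lemma 2.1 iii) with $t_j=t/j$ gives $\lambda=0$, so $\beta=0$. On the other hand $e_{m_k}(f)\ge2^{-m_{k-1}-1}$. Given estimates, (4.2) provides $j_n\to\infty$ such that the risk is at least $(e_{j_n}(f)-1/n)/2$. Given a null sequence, choose inductively $m_k=j_n>m_{k-1}$, with $n$ so large that $2c_n+1/n\le2^{-m_{k-1}-1}$. The resulting density has risk at least $c_n$ infinitely often.

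3) Assumption UI cannot be removed from Theorem 4.1. On the disjoint union of $[0;1]$ and $\mathbb N$, take all countable mixtures of the laws having density $(1-\eta)(1+w(2^kx))$ on $[0;1]$ and mass $\eta$ at the point $k$, where $0<\eta<1/2$. For $d_1$, integration against $w(2^kx)$ and Lemma 2.2 give $\lambda=\chi\ge1-\eta$. However, the observations in $\mathbb N$ estimate the vector of weights with mean squared Euclidean error at most $1/(n\eta)$. As the functions $w(2^kx)$ are orthonormal, $\beta\le R\le\eta$. For families satisfying neither UI nor CC, we have no description of $\beta$ beyond Proposition 3.1.
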